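\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{note}{Note}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cmp}{\text{cmp}}
\newcommand{\spr}{\text{spr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Faster Computation of Separable Functions in Synchronous Networks with Oblivious Crashes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A separable function is a sum of terms, one at each node of a network. Mosk-Aoyama and Shah showed that nodes without identities can estimate such a sum of positive terms within a factor $1\pm\epsilon$ in time about $\epsilon^{-2}T$, where $T$ is the running time of an information spreading algorithm and each contact carries one number. Unlike summation along a spanning tree, their method survives crashes: the estimate then lies, up to this factor, between the sum over the survivors and the sum over all nodes.

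We reduce $\epsilon^{-2}T$ to $\epsilon^{-1/2}T$, up to polylogarithmic factors, with the same guarantee under any number of permanent node and link failures. Here $T$ is the spreading time of the surviving network, and it may be arbitrarily large. We assume that time is synchronous, that the failure times are fixed in advance, that the nodes know an upper bound on the network size, and that the spreading algorithm chooses its contacts independently of the messages it receives, as randomized gossip does.
\end{abstract}

\section{Introduction}

Sensor and peer-to-peer networks are often asked for a total, such as the number of their nodes or the sum of their readings. The nodes may have no identities and no map of the network. They can exchange only short messages, and some of them will stop working before the answer is ready.

Mosk-Aoyama and Shah \cite{ms} gave a general solution. Their algorithm, COMP, estimates a sum from about $\epsilon^{-2}$ minima of exponential random variables, and computes each minimum by an arbitrary information spreading algorithm. If nothing fails, one can do better by electing a root and adding the terms along a tree. The lasting advantage of COMP is that a minimum may travel along all routes at once, so no single node or link is essential to it. A partial sum cannot be duplicated in this way, and it disappears if its holder crashes.

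We show that tolerating crashes does not require the factor $\epsilon^{-2}$. In a synchronous network whose failure times are fixed in advance, $\epsilon^{-1/2}$ suffices, up to polylogarithmic factors. The nodes need an upper bound on the network size, and the contacts of the spreading algorithm must not depend on its messages. The running time stays nearly linear in the spreading time $T$ and does not depend on the number of failures.

The algorithm has two parts. The first turns the spreading algorithm into a procedure for {\em information gathering}, which repeatedly tries to add up the terms at a root without duplicating any. Planning a fresh route for each attempt is not enough. A route may have $T$ hops, each with a local alternative, and a few crashes per attempt can then spoil nearly $T$ attempts in a row. We choose routes by random weights on many scales, and revise each part of a route more often as the data approach it. An attempt takes nearly linear time, and each surviving node is missed in only polylogarithmically many attempts, however many are made.

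The average of $b$ attempts has a relative bias of about $1/b$. The second part of the algorithm measures this bias. Along with the terms, the nodes gather random integer counts. The true total of these counts is an integer, so the fractional part of the gathered average shows how much was lost. Correcting for it leaves an error of about $1/b^2$.

\subsection{Related work}

The closest earlier result is Theorem 1 of \cite{ms}, which builds on Cohen's estimator \cite{cohen}. Other duplicate-insensitive summaries \cite{clkb,ngsa} also cost $\epsilon^{-2}$. Our notion of a correct answer under crashes follows Bawa et al.\ \cite{bawa} and Chen, Yu, Zhao, and Gibbons \cite{cyzg}. The latter prove, in a local broadcast model, that crashes raise the communication cost of summation exponentially. Zhao, Yu, and Chen \cite{zyc} give a nearly optimal tradeoff for exact sums in that model, with a cost that grows with the number of failures. We know of no earlier algorithm for general graphs that tolerates any number of crashes with short messages, improves the exponent of $\epsilon^{-1}$, and is otherwise within polylogarithmic factors of the spreading time.

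Higher accuracy is available under other assumptions. Accelerated averaging \cite{even} and recent gossip with short messages \cite{dmp} concern networks without crashes. Jahja and Yu \cite{jy} and Metelev et al.\ \cite{metelev} allow links, but not nodes, to fail. Fast fault-tolerant counting is known for complete and well-connected networks \cite{hko,ko}.

Several of our tools are borrowed. Censor-Hillel et al.\ \cite{chkm} replay a recorded gossip schedule in reverse. Kalai and Vempala \cite{kv} stabilize shortest paths by exponential perturbations, and Kumabe and Yoshida \cite{ky} do so by recursive random pivots. Empirical characteristic functions are used for sketching by Kane, Nelson, and Woodruff \cite{knw}, and with Poisson counts at geometric rates by Wang \cite{wang}. Recovering a phase by successive doubling is familiar from \cite{kitaev}. The results of Hadar et al.\ \cite{hlps} on strongly correlated data suggested that the bias could be measured more accurately than by plain sampling.

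\subsection{Organization}

Section \ref{sec:prelim} gives the model and the two theorems. Section \ref{sec:comp} computes separable functions with gathering as a subroutine, and Section \ref{sec:gather} constructs that subroutine. Section \ref{sec:appl} treats particular networks, and Section \ref{sec:conc} lists open questions.

\section{Preliminaries and Results}
\label{sec:prelim}

The network is an undirected graph $G=(V,E)$ with $n$ nodes. Nodes have private randomness but no identities. A node can tell its links apart, so it can call the same neighbor again. All nodes know the accuracy parameters $\epsilon,\delta\in(0,1)$ and a number $N\ge n$.

As in \cite{ms}, $\mathcal F$ is the class of functions $f(\vec x,U)=\sum_{v\in U}f_v(x_v)$, for $U\subseteq V$, whose terms are at least $1$. Node $v$ knows $y_v=f_v(x_v)$. We write $y(U)=\sum_{v\in U}y_v$.

\medskip\noindent
{\bf Time model.} We use the synchronous model of \cite{ms}. In each slot a node calls at most one neighbor, and it may be called by several. Links have unit capacity: a contact carries one real number in each direction.

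\medskip\noindent
{\bf Failure model.} Each link has a failure slot, possibly infinite. It delivers all messages before that slot and none after it. In the slot itself, either message may be lost. When a node crashes, all its remaining links fail. The failures are {\em oblivious}: they may depend on the graph, the inputs, and the algorithm, but not on its random choices. Let $S\neq\emptyset$ be the set of nodes that never crash, the {\em survivors}. Nodes that get cut off from the rest may be regarded as crashed.

\medskip\noindent
{\bf Goal.} Every survivor is to obtain an estimate in the interval
\begin{equation}
\big[(1-\epsilon)\,y(S),\;(1+\epsilon)\,y(V)\big].
\label{eq:goal}
\end{equation}
Without crashes, this is the goal of \cite{ms}. With crashes some such slack is necessary, since a node may crash before it has sent anything.

\begin{definition}
For a given failure pattern, $T^{\cmp}_{\cA}(\epsilon,\delta)$ is the least time such that, for all $f\in\mathcal F$, all inputs, and each time from then on, the estimates of algorithm $\cA$ at all survivors lie in \eqref{eq:goal} with probability at least $1-\delta$.
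\end{definition}

In information spreading, each node starts with a message, and two nodes in contact exchange all the messages they hold.

\begin{definition}
A spreading algorithm $\cD$ is {\em nonadaptive} if each node can draw its sequence of calls in advance, without communication. The calls of the first $T$ slots form a {\em schedule} of length $T$. A schedule is {\em good} if it brings the message of every survivor to every survivor using only links that never fail. We let $T^{\spr}_{\cD}(\delta)$ be the least $T$ for which the schedule is good with probability at least $1-\delta$.
\end{definition}

The gossip algorithm SPREAD($P$) of \cite{ms}, in which $u$ calls $v$ with probability $P_{uv}$ in each slot, is nonadaptive for every stochastic matrix $P$. Without failures, both times agree with those defined in \cite{ms}.

\subsection{Our contribution}

Theorem 1 of \cite{ms} states that
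\begin{equation}
T^{\cmp}_{\rm COMP}(\epsilon,\delta)=O\big(\epsilon^{-2}(1+\log\delta^{-1})\,T^{\spr}_{\cD}(\delta/2)\big).
\label{eq:old}
\end{equation}
This remains true in our failure model, because each minimum that a survivor computes lies between the minimum over $V$ and the minimum over $S$. Our main result lowers the exponent.

\begin{theorem}
\label{thm:main}
In the synchronous model above, let $\cD$ be any nonadaptive spreading algorithm. There is an algorithm $\cA$, which is given $\epsilon$, $\delta$, and $N\ge n$, such that for every oblivious pattern of permanent node and link failures,
\[
T^{\cmp}_{\cA}(\epsilon,\delta)=O\Big(\epsilon^{-1/2}\;T\,\log^9\frac{NT}{\epsilon\delta}\Big),
\qquad T=\max\{2,\,T^{\spr}_{\cD}(\delta/2)\}.
\]
\end{theorem}

The subroutine works in {\em steps}. A step replays the calls of one slot of a schedule, for a fixed number of slots that suffices to send one vector. Incomplete messages are discarded.

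\begin{theorem}
\label{thm:gather}
Fix a schedule of length $T=2^m\ge2$, a root $\rho$, and a pattern of permanent failures. There is an algorithm GATHER that runs in epochs of $(m+4)T$ steps and uses one shared random delay per epoch. In epoch $j$, each node supplies a vector, and $\rho$ obtains the sum of the vectors of a random set $C_j\subseteq V$. The sets $C_j$ are independent of one another and do not depend on the vectors. Moreover, there are nonrandom sets $X_1\supseteq X_2\supseteq\cdots$ such that, for every $j$:
\begin{enumerate}
\item[(a)] $X_j$ contains each node whose message the schedule brings to $\rho$ over links that never fail;
\item[(b)] $C_{j'}\subseteq X_j$ for all $j'>j$;
\item[(c)] each $v\in X_j$ satisfies $\sum_{j'\le j}\Pr(v\notin C_{j'})\le 28m^4(1+\ln n)$.
\end{enumerate}
\end{theorem}

\noindent
{\bf A comparison.} Theorem \ref{thm:main} gains a factor $\epsilon^{-3/2}$ over \eqref{eq:old} and loses a polylogarithmic factor, which we have not tried to minimize. COMP keeps some advantages. It needs no bound on $n$, works in the asynchronous model, and also tolerates intermittent and adaptively chosen losses. We make no claim about those settings.

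\section{Function Computation}
\label{sec:comp}

This section derives Theorem \ref{thm:main} from Theorem \ref{thm:gather}. For now, suppose that the nodes know a length $T=2^m\ge\max\{2,T^{\spr}_{\cD}(\delta/2)\}$. Set $\delta_0=\delta/12$, $\kappa=10^{-3}$, and
\begin{gather*}
k=\lceil4\ln(1/\delta_0)\rceil,\qquad
\mu=56m^4(1+\ln N)+\ln(2N^2/\delta_0),\qquad
b=\lceil9\mu/\sqrt\epsilon\,\rceil,\\
J=\lceil\log_2(80k/(\epsilon\delta_0))\rceil,\qquad
r=\lceil4\kappa^{-2}\ln(8(J+1)N/\delta_0)\rceil .
\end{gather*}
The algorithm, SUM, appears in Fig.~\ref{fig:sum}. It uses several roots, since a root may crash.

\begin{figure}[htbp]
\hrulefill

\noindent{\bf Algorithm SUM}
\begin{enumerate}
\item[{\bf 0.}] The nodes draw and store a schedule of $\cD$ of length $T$. Each node $v$ draws a {\em ticket}, consisting of a {\em rank} $W_v$, exponential with rate $y_v$, and $2b$ independent delays for GATHER.

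\item[{\bf 1.}] The schedule is replayed, with each node keeping and forwarding the $k$ tickets of least rank that it has seen. A node that ends with $k$ tickets records the estimate $k/(4W)$, where $W$ is the largest of their ranks.

\item[{\bf 2.}] For each ticket it holds, a node $v$ takes part in $2b$ epochs of GATHER, with the ticket's delays and with the ticket's owner as root. If the rank is $W$, let $\lambda_j=2^jW/(20k)$. The vector of $v$, the same in all epochs, consists of $y_v$ and independent Poisson variables $z_{v,j,s}$ of mean $\lambda_jy_v$, for $0\le j\le J$ and $1\le s\le r$.

\item[{\bf 3.}] A node that holds its own ticket, of rank $W$, averages the sums it gathered in the first $b$ epochs ($h=1$) and in the last $b$ epochs ($h=2$). Call the coordinates of these averages $A_h$ and $Z_{h,j,s}$. If $\max(A_1,A_2)\ge k/(4W)$, it records $k/(4W)$. Otherwise it computes
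\[
M_{h,j}=\frac1r\sum_{s=1}^r e^{2\pi\ii Z_{h,j,s}},
\]
obtains $\hat\zeta_h$ from $M_{h,0},\dots,M_{h,J}$ by Lemma \ref{lem:phase}, and records \eqref{eq:est}.

\item[{\bf 4.}] The schedule is replayed to spread maxima. Each node outputs the largest recorded estimate that it has seen, or $0$ if there is none.
\end{enumerate}
\hrulefill
\caption{Computing a separable function under crashes.}
\label{fig:sum}
\end{figure}

\subsection{Removing the bias}

Consider one root and one half of the epochs. Let $a_v\in[0,1]$ be the fraction of these epochs in which the vector of $v$ was gathered. The root knows $A=\sum_va_vy_v$ and $Z_{j,s}=\sum_va_vz_{v,j,s}$. Define
\begin{equation}
\zeta=\sum_vy_v\big(e^{2\pi\ii a_v}-1\big),\qquad
\nu=-\operatorname{Re}\zeta=\sum_vy_v(1-\cos2\pi a_v).
\label{eq:zeta}
\end{equation}
Note that $|\zeta|\le2\pi A$. Given the $a_v$, the characteristic function of the Poisson law yields
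\begin{equation}
\E\,e^{2\pi\ii Z_{j,s}}=e^{\lambda_j\zeta}.
\label{eq:char}
\end{equation}
Rough estimates of these expectations determine $\zeta$ up to a small fraction of $\nu$. This is useful because $\nu$ is of second order in the losses $1-a_v$.

\begin{lemma}
\label{lem:phase}
Suppose that $\lambda_0|\zeta|\le1/10$ and $|M_j-e^{\lambda_j\zeta}|\le\kappa$ for $0\le j\le J$. From the $M_j$ and $\lambda_0$ one can compute $\hat\zeta$ with
\[
|\hat\zeta-\zeta|\le\nu/80+\beta,\qquad\text{where }\beta=1/\lambda_J.
\]
\end{lemma}

\begin{IEEEproof}
We have $|M_0|\ge1/2$. Let $j^*$ be the largest index such that $|M_j|\ge1/2$ for all $j\le j^*$. For these $j$ we have $|e^{\lambda_j\zeta}/M_j-1|\le2\kappa$, so $M_j$ has a complex logarithm $\Lambda_j$ within $3\kappa$ of $\lambda_j\zeta$. These logarithms can be identified in turn. The first is the principal logarithm. For $j\ge1$, $\Lambda_j$ is the logarithm nearest to $2\Lambda_{j-1}$, because $|\Lambda_j-2\Lambda_{j-1}|\le9\kappa<\pi$.

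Set $\hat\zeta=\Lambda_{j^*}/\lambda_{j^*}$. Its error is at most $3\kappa/\lambda_{j^*}$, which is less than $\beta$ if $j^*=J$. Otherwise $e^{-2\lambda_{j^*}\nu}<1/2+\kappa<e^{-1/2}$. Then $1/\lambda_{j^*}\le4\nu$, and the error is at most $12\kappa\nu\le\nu/80$.
\end{IEEEproof}

Nodes that crash midway can make $\nu$ large, but they also widen the interval \eqref{eq:goal}. Comparing the two halves tells the root in which direction it can afford to err. Use the subscript $h$ for the quantities of half $h$, and put $\hat\nu_h=-\operatorname{Re}\hat\zeta_h$ and $\hat\Psi_h=A_h-\operatorname{Im}\hat\zeta_h/(2\pi)$. The root's estimate is
\begin{equation}
\hat y=\begin{cases}
\hat\Psi_1-\hat\nu_1/10&\text{if }\hat\nu_1\le\hat\nu_2,\\
\hat\Psi_2+\hat\nu_2/10&\text{otherwise.}
\end{cases}
\label{eq:est}
\end{equation}

\begin{lemma}
\label{lem:est}
Let $X'\subseteq X\subseteq V$ and $\eta=\sqrt\epsilon/9$. Suppose that $a_{1,v}\ge1-\eta$ on $X$, that $a_{2,v}\ge1-\eta$ on $X'$, and that $a_{2,v}=0$ outside $X$. If $|\hat\zeta_h-\zeta_h|\le\nu_h/80+\beta$ for $h=1,2$, then
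\[
(1-\epsilon/2)\,y(X')-2\beta\;\le\;\hat y\;\le\;(1+\epsilon/2)\,y(V)+2\beta .
\]
\end{lemma}

\begin{IEEEproof}
The function $\psi(a)=a-\sin(2\pi a)/(2\pi)$ increases from $0$ to $1$ on $[0,1]$. Let
\[
\Psi_h=\sum_vy_v\psi(a_{h,v})=A_h-\operatorname{Im}\zeta_h/(2\pi),
\]
and let $\gamma=\epsilon/4$. For $a\in[1-\eta,1]$ we have $\psi'(a)=1-\cos2\pi a\le2\pi^2\eta^2\le\gamma$, and hence also $\psi(a)\ge1-\gamma$. Therefore
\begin{align*}
(1-\gamma)y(X)&\le\Psi_1\le y(V),&\nu_1&\le\gamma y(X)+2\big(y(V)-y(X)\big),\\
(1-\gamma)y(X')&\le\Psi_2\le y(X),&\nu_2&\le\gamma y(X')+2\big(y(X)-y(X')\big).
\end{align*}
Replacing $\hat\zeta_h$ by $\zeta_h$ changes line $h$ of \eqref{eq:est} by at most $\nu_h/80+\beta$.

Suppose that $\hat\nu_1\le\hat\nu_2$. Then $\nu_1\le2\nu_2+3\beta$, and $\Psi_1-\nu_1/8-\beta\le\hat y\le\Psi_1+\beta$. The upper bound of the lemma follows at once. Since $\gamma\le1/2$ and $y(X)\ge y(X')$,
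\[
\hat y\ge\Psi_1-\frac{\nu_2}4-2\beta
\ge(1-\gamma)y(X)-\frac{y(X)-y(X')}2-\frac{\gamma y(X')}4-2\beta
\ge(1-2\gamma)y(X')-2\beta .
\]

In the other case, $\nu_2\le2\nu_1+3\beta$, and $\Psi_2-\beta\le\hat y\le\Psi_2+\nu_2/8+\beta$. Now the lower bound is immediate, and
\[
\hat y\le\Psi_2+\frac{\nu_1}4+2\beta
\le y(X)+\frac{y(V)-y(X)}2+\frac{\gamma y(X)}4+2\beta
\le(1+\gamma)y(V)+2\beta .
\]
\end{IEEEproof}

\subsection{Using links of unit capacity}

Let $L=\log(NT/(\epsilon\delta))$. Then $m$, $k$, $J$, and $r$ are $O(L)$, and $b=O(\epsilon^{-1/2}L^5)$. Stage 1 of SUM takes $k(2b+1)T$ slots, and stage 4 takes $T$ slots.

In stage 2, each step of GATHER is divided into $k$ parts of equal, fixed length. In each part a node acts as caller for one of its tickets. It first sends the rank, which names the instance, and the called node takes part if it holds that ticket. A vector has $1+r(J+1)=O(L^2)$ coordinates, so a step takes $O(L^3)$ slots. There are $2b(m+4)T$ steps. Thus SUM ends after a fixed number
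\begin{equation}
O(\epsilon^{-1/2}\,T L^9)
\label{eq:time}
\end{equation}
of slots. Within one instance, a node without the ticket behaves as if all its links had failed beforehand.

\begin{note}
We count real numbers, as \cite{ms} does, but we do not hide data in their digits. The Poisson coordinates matter only modulo $b$. Ranks and sums of terms are needed only to $O(L)$ significant bits. The path weights of Section \ref{sec:gather} serve only to select a heaviest path. By memorylessness at each layer, that path leads all others by more than $x$ except with probability $Tx$, so $O(L)$ bits suffice there as well.
\end{note}

\subsection{Proof of Theorem \ref{thm:main}}

The schedule is good except with probability $\delta/2$. Let $\rho$ be the survivor of least rank, so that $W_\rho$ is exponential with rate $y(S)$. Each of the following four events fails with probability at most $\delta_0$:
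\begin{gather*}
W_\rho\le\frac k{4y(S)},\qquad W_\rho\ge\frac{\delta_0}{y(S)},\qquad \min_{v\in V}W_v\ge\frac{\delta_0}{y(V)},\\
\text{fewer than $k$ ranks are below }\frac k{4y(V)}.
\end{gather*}
The first three bounds follow from the exponential law. For the fourth, the probabilities that the individual ranks are so small sum to at most $k/4$. The failure probability is therefore at most $(k/4)^k/k!\le(e/4)^k\le\delta_0$.

Condition on the schedule and the ranks. This determines who holds which ticket, and leaves the delays independent and uniform. Theorem \ref{thm:gather} thus applies to each of the at most $N$ instances whose owner holds its own ticket. In such an instance take $X=X_b$ and $X'=X_{2b}$.

By (b), $a_{2,v}=0$ outside $X$. The number of epochs of the first half that miss a given $v\in X$ is a sum of independent indicators. By (c), its mean is at most $\mu_0=28m^4(1+\ln N)$. It therefore exceeds $\mu$ with probability at most $e^{(e-1)\mu_0-\mu}\le\delta_0/(2N^2)$. The same holds for $v\in X'$ and the second half. Since $\mu/b\le\sqrt\epsilon/9$, the hypotheses of Lemma \ref{lem:est} on the $a_{h,v}$ hold in all instances, except with probability $\delta_0$.

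The $a_{h,v}$ do not depend on the Poisson variables. Apply Hoeffding's inequality to the real and imaginary parts in \eqref{eq:char}. It shows that $|M_{h,j}-e^{\lambda_j\zeta_h}|>\kappa$ has probability at most $4e^{-r\kappa^2/4}$. By the choice of $r$, no such deviation occurs in any instance, except with probability $\delta_0$.

The failure probabilities sum to $\delta/2+6\delta_0=\delta$. Assume from now on that all the good events occur.

{\em No estimate is too large.} An estimate from stage 1 is at most $y(V)$ by the fourth event. If a root of rank $W$ records $k/(4W)$, this is at most $\max(A_1,A_2)\le y(V)$. Otherwise $\lambda_0|\zeta_h|\le2\pi\lambda_0A_h\le2\pi/80<1/10$, so Lemmas \ref{lem:phase} and \ref{lem:est} apply. They do so with
\begin{equation}
\beta=1/\lambda_J\le\epsilon\delta_0/(4W).
\label{eq:beta}
\end{equation}
By the third event $\beta\le\epsilon y(V)/4$, and so $\hat y\le(1+\epsilon)y(V)$.

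{\em Some survivor records a large enough estimate.} Consider the property of holding either the ticket of $\rho$ or $k$ tickets of smaller rank. In stage 1 a node never loses this property, and it passes the property on in every successful contact. The schedule is good, so all survivors end with it.

If some survivor holds $k$ tickets of smaller rank, it records at least $k/(4W_\rho)\ge y(S)$. Otherwise all survivors take part in the instance of $\rho$, and $S\subseteq X'$ by (a). Then $\rho$ records either $k/(4W_\rho)\ge y(S)$ or the estimate \eqref{eq:est}. In the latter case, \eqref{eq:beta} and the second event give $\beta\le\epsilon y(S)/4$, and Lemma \ref{lem:est} gives $\hat y\ge(1-\epsilon)y(S)$.

After stage 4, every survivor therefore holds a value in \eqref{eq:goal}.

Finally, we remove the knowledge of $T$. The nodes run SUM with lengths $2,4,8,\dots$ and fresh randomness, and always report the result of the last completed run. Each run starts at a fixed time, so it faces an oblivious failure pattern. Each run of length at least $T^{\spr}_{\cD}(\delta/2)$ is correct with probability at least $1-\delta$. Summing \eqref{eq:time} up to the first such run proves Theorem \ref{thm:main}.

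\section{Information Gathering}
\label{sec:gather}

We now prove Theorem \ref{thm:gather}. View the schedule as a directed graph with layers $0,\dots,T$. Layer $i$ has a {\em point} $(v,i)$ for each node $v$. There is one arc from $(u,i-1)$ to $(v,i)$ if $u=v$, or if $u$ and $v$ are in contact in slot $i$. Replaying slot $i$ allows messages to cross the arcs into layer $i$ in either direction. Arcs with $u=v$ need no communication and never fail. (In the analysis, a crashed node keeps computing in isolation.)

For $0<i<T$, let $\ell(i)$ be the largest power of two that divides $i$, and let $\ell(0)=T$. Note that
\begin{equation}
\sum_{0<i<T}\ell(i)=mT/2 .
\label{eq:ruler}
\end{equation}
In each epoch, every point $p$ of a layer $i$ with $0<i<T$ draws an independent exponential {\em weight} $\xi_p$ of mean $\ell(i)$. Points of layers $0$ and $T$ have weight zero. The weight of a path is the sum of the weights of its points. Almost surely, distinct paths with the same endpoints have distinct weights.

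The algorithm, shown in Fig.~\ref{fig:gather}, sends each partial sum along the heaviest path that is still believed to work. By \eqref{eq:ruler}, its loop takes exactly $R=(m+4)T/2$ steps, so the delay and the loop fit in an epoch of $2R$ steps.

\begin{figure}[htbp]
\hrulefill

\noindent{\bf Algorithm GATHER} (one epoch)
\begin{enumerate}
\item[{\bf 0.}] Draw fresh weights. Each node sets its partial sum to its own vector. Set $\mathrm{val}(\rho,T)=0$, and $\mathrm{val}(v,T)=-\infty$ for $v\ne\rho$. Wait for the shared delay, which is uniform on $\{0,\dots,R-1\}$.

\item[{\bf 1.}] For $i=0,\dots,T-1$:
\begin{enumerate}
\item[(a)] {\em Update} the layers $j=i+\ell(i)-1,\dots,i$, in decreasing order. To update layer $j$, replay slot $j+1$, with each node $v$ sending $\mathrm{val}(v,j+1)$. Node $u$ takes the largest of $\mathrm{val}(u,j+1)$ and the values it has just received, preferring itself in a tie. It adds $\xi_{(u,j)}$ to obtain $\mathrm{val}(u,j)$, and lets $\mathrm{next}(u,j)$ be the node that gave this value.

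\item[(b)] {\em Move} into layer $i+1$. Replay slot $i+1$. Each node $u$ hands its partial sum to $\mathrm{next}(u,i)$, which may be $u$ itself. Its new partial sum is the total handed to it.
\end{enumerate}

\item[{\bf 2.}] The root reads its partial sum.
\end{enumerate}
\hrulefill
\caption{Gathering a sum along a recorded schedule.}
\label{fig:gather}
\end{figure}

No vector is ever duplicated, so the root reads the sum over some set $C_j$. This set depends only on the weights and the delay of epoch $j$. It remains to prove (a)--(c).

\subsection{Stability of the heaviest path}

We begin with a single layer.

\begin{lemma}
\label{lem:layer}
Let $g\le h$ be functions from a finite set to $\mathbf R\cup\{-\infty\}$, with $g$ finite somewhere. Let the $\xi_p$ be independent exponentials of mean $\ell$. Let $p^*$ maximize $g+\xi$, and put $\Delta=\max(h+\xi)-\max(g+\xi)$. Let $B$ be the event that $h(p)+\xi_p>\max(g+\xi)$ for some $p\ne p^*$. Then, for every $\theta>0$,
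\[
\Pr(B,\ \Delta\le\theta)\le\frac4\ell\,\E\min(\Delta,\theta).
\]
\end{lemma}

\begin{IEEEproof}
Let $h'(p)$ be $h(p)$ or $g(p)$ according to independent fair coins. Let $p'$ maximize $h'+\xi$, and put $\Delta'=\max(h'+\xi)-\max(g+\xi)$, so that $0\le\Delta'\le\Delta$. Suppose that $B$ holds with witness $p$. With probability $1/4$ the coins choose $h$ at $p$ and $g$ at $p^*$, and then $p'\ne p^*$. Hence
\[
\Pr(B,\ \Delta\le\theta)\le4\Pr(p'\ne p^*,\ \Delta'\le\theta).
\]

Fix $p$, and condition on the coins and on all $\xi_q$ with $q\ne p$. Up to a null set, the event $p'=p$ is either empty or of the form $\xi_p>\alpha$ with $\alpha\ge0$. On this event
\[
\Delta'=h'(p)+\xi_p-\max\Big\{g(p)+\xi_p,\ \max_{q\ne p}\big(g(q)+\xi_q\big)\Big\}.
\]
Thus $\phi=\min(\Delta',\theta)$ is a nonnegative, nondecreasing, continuous, and piecewise linear function of $\xi_p$. Its slope is $1$ almost everywhere on the set where $p\ne p^*$ and $\Delta'\le\theta$. Integration by parts gives
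\[
\int_\alpha^\infty\phi'(x)\,\frac{e^{-x/\ell}}\ell\,dx\le\frac1\ell\int_\alpha^\infty\phi(x)\,\frac{e^{-x/\ell}}\ell\,dx .
\]
Remove the conditioning and sum over the disjoint events $p'=p$. The result is $\Pr(p'\ne p^*,\ \Delta'\le\theta)\le\E\min(\Delta',\theta)/\ell$, and the lemma follows.
\end{IEEEproof}

Now fix a node $v$ and two arc sets $K\subseteq K'$, where $K$ contains a path from $(v,0)$ to $(\rho,T)$. Let $\Pi$ be the heaviest such path in $K$, let $\Pi(i)$ be its point in layer $i$, and let $F(K)$ be its weight. A {\em detour} is a path in $K'$ that joins two points of $\Pi$, avoids $\Pi$ in between, and is heavier than the part of $\Pi$ that it bypasses. A layer is {\em unstable} for $(K,K')$ if it lies strictly between the ends of some detour.

The next lemma says that unstable layers are paid for by the gain in weight from $K$ to $K'$, each in proportion to its scale.

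\begin{lemma}
\label{lem:stable}
For each $\ell\in\{1,2,4,\dots,T/2\}$, the expected number of unstable layers $i$ with $\ell(i)=\ell$ is at most
\[
\frac{28m^2}\ell\,\E\big[F(K')-F(K)\big].
\]
\end{lemma}

\begin{IEEEproof}
Write $\Delta=F(K')-F(K)$. A {\em block} is an interval of layers $[j2^s,(j+1)2^s]\subseteq[0,T]$. Call it {\em calm} if neither of its endpoints is unstable. The block $[0,T]$ is calm. For a block $I$, let $K_I$ consist of $K$ and the arcs of $K'$ within $I$, and put $\Delta_I=F(K_I)-F(K)\ge0$.

We first show that gains in calm blocks add up. The heaviest path of $K_I$ departs from $\Pi$ in a number of excursions. Each of them is a detour, since it could be replaced by the corresponding part of $\Pi$. If $I$ is calm, none of them passes over an endpoint of $I$. None lies outside $I$ either, because $\Pi$ is heaviest in $K$. So the path differs from $\Pi$ only strictly inside $I$. We can make these changes in all calm blocks of one length at once, and obtain a path in $K'$. Hence, for each $\ell$,
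\begin{equation}
\sum_{I\text{ calm, of length }2\ell}\Delta_I\le\Delta .
\label{eq:add}
\end{equation}

Next, let $I$ have length $2\ell$ and midpoint $i$, so that $\ell(i)=\ell$. Let $U_I$ be the event that $I$ is calm and $i$ is unstable. Condition on the weights outside layer $i$. For a point $p$ of that layer, let $g(p)$ be the largest weight of a path from $(v,0)$ to $(\rho,T)$ through $p$ in $K$, not counting $\xi_p$. Define $h(p)$ in the same way for $K_I$.

On $U_I$ some detour passes over $i$ and stays within $I$, so the event $B$ of Lemma \ref{lem:layer} occurs. Take $\theta=\ell/(4m)$. That lemma and Markov's inequality give
\begin{align}
\Pr(U_I)&\le\Pr(I\text{ calm},\ \Delta_I>\theta)+\frac4\ell\,\E\min(\Delta_I,\theta)\notag\\
&\le\frac{4m+4}\ell\,\E\big[\Delta_I\mathbf 1_{I\text{ calm}}\big]+\frac1m\Pr(I\text{ not calm}).
\label{eq:UI}
\end{align}

Let $u_\ell$ be the expected total length of the blocks of length $\ell$ that are not calm. Each such block is half of a block $I$ that either is not calm or satisfies $U_I$. By \eqref{eq:add} and \eqref{eq:UI},
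\[
u_\ell\le u_{2\ell}+2\ell\sum_{I\text{ of length }2\ell}\Pr(U_I)
\le\Big(1+\frac1m\Big)u_{2\ell}+8(m+1)\,\E\Delta .
\]
Since $u_T=0$, at most $m$ applications give $u_\ell\le8(m+1)m(e-1)\E\Delta\le28m^2\,\E\Delta$. Finally, each unstable layer $i$ with $\ell(i)=\ell$ is the left endpoint of its own block of length $\ell$, and that block is not calm.
\end{IEEEproof}

\subsection{Routing with outdated information}

Number the steps of the loop $1,\dots,R$, and let $c(i)$ be the step of the move into layer $i$. The loop has {\em offset} $\sigma$ if its step $s$ is step $\sigma+s$ of the whole execution. For an arc $e$, let $\tau_e$ be the step in which its link fails. We put $\tau_e=\infty$ if it never fails, and $\tau_e=-\infty$ if it failed before GATHER began. For every integer $\sigma$, define
\[
K_\sigma=\{e:\ \tau_e>\sigma+c(i),\text{ where $e$ enters layer $i$}\}.
\]
At offset $\sigma$, these arcs work up to and including the step in which data may cross them. The sets $K_\sigma$ are nonrandom and decrease with $\sigma$. The nodes cannot know $K_\sigma$ in advance, but they usually route as if they did.

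\begin{lemma}
\label{lem:route}
Let the loop have offset $\sigma$, and let $K_\sigma$ contain a path from $(v,0)$ to $(\rho,T)$. If the vector of $v$ is not gathered, then some layer $j$ is unstable for the pair $(K_\sigma,\,K_{\sigma-(m+4)\ell(j)})$.
\end{lemma}

\begin{IEEEproof}
Let $\Pi$ be the heaviest such path in $K_\sigma$. A vector sent along $\Pi$ arrives. So there is a first move, say into layer $i$, at which the vector of $v$ is at $\Pi(i-1)$ and is directed to a point other than $\Pi(i)$.

Consider the moment before this move. Let $H$ be the set of arcs beyond layer $i-1$ that delivered a value at the latest update of their tail layer. Every sequence of updates so far ran downward and ended at a layer at most $i-1$. Thus, for $j\ge i-1$, each update of layer $j+1$ was followed by an update of layer $j$. It follows that the stored values in these layers are exactly the weights of the heaviest paths to $(\rho,T)$ in $H$.

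The vector is therefore directed along the heaviest path $Q$ from $\Pi(i-1)$ in $H$, and $Q(i)\ne\Pi(i)$. The rest of $\Pi$ lies in $H$, because its arcs have not yet failed. Hence each excursion of $Q$ from $\Pi$ is heavier than the part of $\Pi$ that it bypasses.

Consider the sequence $j_0=i$, $j_{s+1}=j_s+\ell(j_s)$, which ends at $T$. Let $j$ be its last term with $Q(j)\ne\Pi(j)$, and put $\ell=\ell(j)$. Then $j<T$ and $Q(j+\ell)=\Pi(j+\ell)$. Before the sequence reaches $T$, the scale $\ell(j_s)$ at least doubles from each term to the next, so $j_s-\ell(j_s)$ does not increase. In particular $j-\ell\le i-1$. The excursion of $Q$ over layer $j$ thus lies in the block $I=[j-\ell,j+\ell]$.

It remains to bound the age of the information about this excursion. Since $\ell(j-\ell)\ge2\ell$, the last $2\ell$ updates of iteration $j-\ell$ test all arcs of $I$, and they have already taken place. Count the steps from the first of these updates through the move into layer $j+\ell$. There are those $2\ell$ updates, $2\ell$ moves, and $(1+\log_2\ell)\ell\le m\ell$ further updates. This is a window of at most $(m+4)\ell$ steps.

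Let $e$ be an arc of the excursion, entering layer $i'$, and let $s$ be the step of its latest update. Both $s$ and $c(i')$ lie in the window. Since $e$ delivered a value in step $s$,
\[
\tau_e\ge\sigma+s>\sigma-(m+4)\ell+c(i').
\]
So the excursion lies in $K_{\sigma-(m+4)\ell}$, and it is a detour over layer $j$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:gather}}

The offset of epoch $j$ is uniform on the $R$ consecutive integers that start at $2R(j-1)$. Let $X_j$ be the set of nodes $v$ for which $K_{2Rj-1}$ contains a path from $(v,0)$ to $(\rho,T)$. These sets decrease, and (a) is immediate. A vector gathered at offset $\sigma$ crossed each arc of its route no later than the step in which that arc failed. Its route therefore lies in $K_{\sigma-1}$. Epochs after the $j$th have $\sigma\ge2Rj$, which gives (b).

For (c), fix $v\in X_j$, and let $\varphi(\sigma)=\E F(K_\sigma)$ for $\sigma\le2Rj-1$. This function is nonnegative and nonincreasing. The expected maximum of $n$ independent exponentials of mean $1$ is at most $1+\ln n$. By \eqref{eq:ruler},
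\[
\varphi(\sigma)\le\varphi_{\max}=(mT/2)(1+\ln n).
\]
By Lemmas \ref{lem:stable} and \ref{lem:route}, a loop with offset $\sigma$ misses $v$ with probability at most
\[
\sum_{\ell\in\{1,2,4,\dots,T/2\}}\frac{28m^2}\ell\Big(\varphi\big(\sigma-(m+4)\ell\big)-\varphi(\sigma)\Big).
\]
Each $\sigma\in\{0,\dots,2Rj-1\}$ is a possible offset of at most one epoch, and then has probability $1/R$. For any positive integer $w$, telescoping gives
\[
\sum_{\sigma=0}^{2Rj-1}\big(\varphi(\sigma-w)-\varphi(\sigma)\big)\le w\,\varphi_{\max}.
\]
There are $m$ values of $\ell$, and so
\[
\sum_{j'\le j}\Pr(v\notin C_{j'})\le\frac{m\cdot28m^2(m+4)\,\varphi_{\max}}R=28m^4(1+\ln n).
\]
This proves Theorem \ref{thm:gather}.

\section{Applications}
\label{sec:appl}

We keep the assumptions of Theorem \ref{thm:main}, and $\tilde O$ hides its polylogarithmic factor.

\subsection{Randomized gossip}

Let $P$ be symmetric and stochastic. Form a matrix $P_S$ on the survivors by keeping the entries of links that never fail and moving the remaining probability to the diagonal. This matrix is doubly stochastic. Its conductance is
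\[
\Phi(P_S)=\min_{U\subset S,\ 0<|U|\le|S|/2}\ \frac1{|U|}\sum_{u\in U,\ v\in S\setminus U}(P_S)_{uv}.
\]
Theorem 2 of \cite{ms}, applied to $P_S$, bounds the spreading time of SPREAD($P$) by $O((\log n+\log\delta^{-1})/\Phi(P_S))$. The computing time is therefore $\tilde O(\epsilon^{-1/2}/\Phi(P_S))$, where \eqref{eq:old} gives $\tilde O(\epsilon^{-2}/\Phi(P_S))$.

In particular, the time is $\tilde O(\epsilon^{-1/2})$ whenever $\Phi(P_S)$ is bounded below. An example is uniform gossip on a complete graph in which a constant fraction of the nodes survive, together with the links among them.

\subsection{Graphs of bounded degree}

Suppose that all degrees are bounded by a constant, as in a grid of fixed dimension, and that the surviving network has diameter $D$. If each node calls its neighbors in cyclic order, the spreading time is $O(D)$. The computing time is then $\tilde O(\epsilon^{-1/2}D)$. On these particular graphs minima can also be pipelined, in time $\tilde O(D+\epsilon^{-2})$. Our bound improves on that refinement only when $D$ is smaller than about $\epsilon^{-3/2}$.

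\subsection{Counting}

Take $y_v=1$ and $\epsilon=1/(3N)$, and round the output to the nearest integer. With probability at least $1-\delta$, every survivor obtains an integer between $|S|$ and $n$. The time is $\tilde O(\sqrt N\,T)$, regardless of how many nodes and links fail.

\section{Conclusions and Future Work}
\label{sec:conc}

In a synchronous network with oblivious crashes and a known bound on its size, any nonadaptive spreading algorithm computes separable functions at a slowdown of $\tilde O(\epsilon^{-1/2})$. One factor of $\epsilon^{-1}$ is saved by routes that seldom lose any given term. A further $\epsilon^{-1/2}$ is saved by measuring the loss through integer counts.

We do not know whether the exponent $1/2$ is optimal. The lower bounds of \cite{cyzg} assume that a node sends the same message to all its neighbors, so they do not settle the question for pairwise contacts. It is also open whether the same exponent can be reached when losses are intermittent or are chosen adaptively, since Section \ref{sec:gather} relies on failure times that are permanent and independent of the random delays.

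\end{document}
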